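# A Short Proof of Identification in Mover Designs

Claude

*Autonomous unpublished manuscript*

### Abstract

Hull (2018) shows that average treatment effects for movers are identified by weighted chains of difference-in-difference comparisons. I give a simpler proof. The identifying assumptions make mean outcome growth additive in origin and destination, and the weighting formula can be read off this fact. The same lemma gives Hull's results for binary regressions and for designs without stayers in a few lines each. Parallel trends must hold for each origin-destination pair, which is how the original proof uses it. Under the pooled version displayed in the original paper, the formula can fail with three treatments. I give a counterexample and show what can still be identified.

## 1 Introduction

Much of what economists know about the effects of firms, places, and teachers comes from people who switch between them. The usual tool is a two-way fixed effects regression in the style of Abowd et al. (1999). Hull (2018) asks what such switches reveal when effects differ across people and periods. The main result of that paper, its Proposition 3, writes the average effect of a treatment on movers as a weighted mean of outcome growth. The weights follow a chain of mover-stayer comparisons from a reference treatment to the treatment of interest.

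This paper gives a simpler proof of that result. I show that, given covariates, mean outcome growth equals an intercept plus a destination effect minus an origin effect. The intercept depends only on the treatment held in one of the two periods. Each of Hull's comparisons holds that treatment fixed, so the intercept drops out and the effects telescope.

The original proof is not long, and mine keeps the two ingredients built into the formula: inverse probability weighting and telescoping. The saving comes from using the assumptions once, before any weight is introduced. Hull expands a weighted comparison into potential outcomes and applies the assumptions to it, then does the same for the reversed comparison, and again for designs without stayers. Separate omitted-variables calculations handle mover regressions. Here one lemma serves all of the positive results, and a small example gives the negative one. Hull's Propositions 1–4, whose numbers I keep, then have short proofs.

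One hypothesis needs care. Hull's displayed parallel trends condition pools all movers out of a treatment, and likewise all movers into it. Hull's proof applies the condition to single origin-destination pairs, and the model offered to motivate it holds pair by pair. I prove the theorem under this pairwise reading. The two readings coincide with two treatments. With more treatments the pooled reading makes the theorem false, as I show in Section 3.3.

The ingredients of the argument are familiar. Splitting growth into a trend and an effect is the basic step of difference-in-differences, and Kwon and Pecenco (2026, Lemma 1) record such a split for mover cells. Subtracting effects so that what remains is mean-independent of current treatment is the device behind structural nested mean models (Robins, 1994), developed under parallel trends by Shahn et al. (2026). Recovering contrasts from an additive table along chains is classical in block designs (Bose, 1947). The weights are Hull's, and descend from Horvitz and Thompson (1952) and Abadie (2005).

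The closest later work studies regression estimands on the mobility graph. Kline (2024) relates firm effects to mean wage changes on its edges. Huang et al. (2026) write trend-adjusted firm effect contrasts as averages of difference-in-difference sums along signed paths, and characterize when these are causal. I know of no later proof of Hull's weighting formula. No result from these papers is used below.

Section 2 states the lemma and applies it to regressions. Section 3 presents the main result, and Section 4 concludes. Proofs are in the appendix, where the main result relies only on Lemma A.

## 2 Interpreting Outcome Growth

There are two periods $t=0,1$ and $J$ treatments $0,\dots,J-1$. A randomly drawn individual has covariates $X$, treatments $J_t$, and outcomes $Y_t$. Her potential outcomes are $Y_0^k$ and $Y_1^{h\to k}$, where $h$ is the earlier treatment and $k$ the current one. Write $Y_1^k=Y_1^{J_0\to k}$, so that $Y_t=Y_t^{J_t}$, and let $\Delta Y=Y_1-Y_0$.

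The *cell* $(a,b)$ is the event $\{J_0=a,J_1=b\}$. Let $p_{ab}$ be its probability given $X$, and let $E_{ab}$ denote expectation given the cell and $X$. Movers form the event $M=\{J_0\neq J_1\}$, with $P(M)>0$, and everyone else is a stayer. Define

$$
\mu_{ab}=E_{ab}[\Delta Y],\qquad \theta_t(k)=E[Y_t^k-Y_t^0\mid M,X],
$$

with $\theta_t(k)=0$ where $P(M\mid X)=0$. Dependence on $X$ is left implicit. Conditional statements hold almost surely and concern only cells with $p_{ab}>0$. As is implicit in Hull (2018), potential outcomes are integrable, and so is any weighted outcome whose mean appears in a proposition.

The three assumptions are Hull's, with the first read pair by pair:

**Assumption CPT** (*Conditional parallel trends*): For each $k$ there is a function $\lambda_k$ of $X$ such that $E_{ab}[Y_1^{k\to k}-Y_0^k]=\lambda_k$ whenever $k\in\{a,b\}$.

**Assumption CEH** (*Conditional effect homogeneity*): For all $t$, $k$, and $a\neq b$, $E_{ab}[Y_t^k-Y_t^0]=\theta_t(k)$.

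**Assumption COI** (*Conditional outcome impersistence*): For all $a$ and $b$, $E_{ab}[Y_1^{a\to b}]=E_{ab}[Y_1^{b\to b}]$.

Their role is summarized by the following result.

**Lemma A:** Suppose CPT holds. Then for $t=1$, and also for $t=0$ if COI holds,

$$
E[\Delta Y\mid J_0,J_1,X]=\lambda_{J_{1-t}}+E[Y_t^{J_1}-Y_t^{J_0}\mid J_0,J_1,X]. \tag{1}
$$

If CEH holds as well, this becomes

$$
E[\Delta Y\mid J_0,J_1,X]=\lambda_{J_{1-t}}+\theta_t(J_1)-\theta_t(J_0). \tag{2}
$$

Equation (2) says that a first-differenced mover regression is correctly specified at each value of $X$, once its intercept may vary with the time-$(1-t)$ treatment. The conventional mover regression has a single intercept. It is the population projection

$$
\Delta Y=\alpha+\beta_{J_1}-\beta_{J_0}+\varepsilon,\qquad \beta_0=0. \tag{3}
$$

I consider it first, without covariates and assuming that its regressors are not collinear.

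### 2.1 Regressions with Two Treatments

With $J=2$, let $A_t=E_{01}[Y_t^1-Y_t^0]$ and $B_t=E_{10}[Y_t^1-Y_t^0]$ be the time-$t$ average effects for the two kinds of mover.

**Proposition 1:** Suppose $J=2$, there are no covariates, and CPT and COI hold. Then $\beta_1$ is a convex combination of $A_0,A_1,B_0,B_1$, with weights that depend only on the distribution of $(J_0,J_1)$. If there are no stayers, then $\beta_1=\frac12(A_1+B_0)=\frac12(A_0+B_1)$.

The reason is that, by (1), a mover cell's growth differs from either trend $\lambda_0$ or $\lambda_1$ by one of these effects, up to sign.

### 2.2 Regressions with More Treatments

With a third treatment, a single intercept is no longer harmless.

**Proposition 2:** For each $J>2$ there is a population without covariates in which CPT holds, past treatment does not affect outcomes, and $\beta_2$ is not a weighted average of individual treatment effects. Specifically, treatment 2 has no effect relative to treatment 0 for anyone in either period, all individual effects lie in $[-1,1]$, and $\beta_2=2$.

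## 3 Identifying Mover Average Treatment Effects

The target of the main result is the mover average treatment effect

$$
MATE_{jt}=E[Y_t^j-Y_t^0\mid M].
$$

### 3.1 Weights and Chains

Let $\pi=P(M\mid X)/P(M)$ and $H_{ab}=\mathbf 1[J_0=a,J_1=b]/p_{ab}$. Hull's weights, with their fractions separated, are

$$
\rho_1^{c,d}=\pi(H_{cd}-H_{cc}),\qquad 
\rho_0^{c,d}=\pi(H_{cc}-H_{dc}),\qquad 
\kappa^{c,d}=\tfrac{\pi}{2}(H_{cd}-H_{dc}).
$$

A weight is *available* at $x$ if both of its cells have positive probability given $X=x$. Availability of $\rho_t^{c,d}$ and of $\rho_t^{d,c}$ are Hull's overlap conditions (i) and (ii) for the link from $c$ to $d$. A *chain* to $j$ is a sequence of distinct treatments $0=c_0,c_1,\dots,c_L=j$. Terms with a zero coefficient are omitted from all sums.

### 3.2 Chains with and without Stayers

The main result is the following.

**Proposition 3:** Suppose CPT and CEH hold. Let $t=1$, or let $t=0$ and suppose COI also holds. Take a chain to $j$ such that, for every $m$ and $x$, at least one of $\rho_t^{c_{m-1},c_m}$ and $\rho_t^{c_m,c_{m-1}}$ is available. Let $w_m$ be any function of $X$ that equals 0 where the first is unavailable and 1 where the second is unavailable. Then

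$$
MATE_{jt}=E\left[\Delta Y\sum_{m=1}^{L}\Big(w_m\,\rho_t^{c_{m-1},c_m}-(1-w_m)\,\rho_t^{c_m,c_{m-1}}\Big)\right]. \tag{4}
$$

Hull's statement is the case of constant $w_m$. Each link may be crossed using movers in either direction, since by (2) both directions measure the same difference in $\theta_t$.

With two treatments, weighting each direction by its share of movers makes homogeneity unnecessary.

**Corollary to Proposition 3:** Suppose $J=2$ and CPT holds, along with COI if $t=0$. Then (4) holds for the chain $(0,1)$ with $w_1=P(J_t=1\mid M,X)$, provided each weight is available wherever its coefficient is nonzero.

The proviso is needed for the formula to be defined. Stayers can be dispensed with when every link has movers in both directions.

**Proposition 4:** Suppose CPT, CEH, and COI hold. Take a chain to $j$ along which every $\kappa^{c_{m-1},c_m}$ is available at every $x$. Then

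$$
\tfrac12(MATE_{j0}+MATE_{j1})=E\left[\Delta Y\sum_{m=1}^{L}\kappa^{c_{m-1},c_m}\right]. \tag{5}
$$

The proof involves only mover cells, so the trends of stayers may be left unrestricted.

Equation (2) also reveals comparisons that these chains miss. If a third treatment $a$ sends movers to both $0$ and $j$ at every $x$, then $\mu_{aj}-\mu_{a0}=\theta_1(j)$. In that case CPT and CEH identify $MATE_{j1}$ without stayers and without COI.

### 3.3 Pooled Parallel Trends

Taken literally, equations (21)–(22) of Hull (2018) impose only the following.

**Assumption PPT** (*Pooled parallel trends*): For each $k$, the mean of $Y_1^{k\to k}-Y_0^k$ given $X$ is the same among stayers at $k$, all movers into $k$, and all movers out of $k$.

CPT implies PPT, and the two agree when $J=2$. With more treatments, PPT lets the trends of movers to different destinations offset one another. No proof of Proposition 3 can then succeed, although identification may still be possible by other means.

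**Proposition 5:** (a) For $J=3$, Propositions 3 and 4 are false if CPT is replaced by PPT.

(b) Suppose PPT and CEH hold, along with COI if $t=0$. Suppose also that, at every $x$, each treatment has stayers and can be reached from every other by a sequence of moves of positive probability. Then every $MATE_{jt}$ is identified.

## 4 Conclusions

Parallel trends and effect homogeneity turn a two-period mover design into an additive table of mean outcome growth. Hull's weights take differences within the rows or columns of that table, which is why they recover causal effects. The argument also shows that parallel trends is needed for the individual cells being compared, and not just on average over movers. I have not treated the estimation theory or the many-period extension in Hull (2018).

## References

Abadie, A. (2005): "Semiparametric Difference-in-Differences Estimators," *Review of Economic Studies*, 72, 1–19.

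Abowd, J. M., F. Kramarz, and D. N. Margolis (1999): "High Wage Workers and High Wage Firms," *Econometrica*, 67, 251–333.

Bose, R. C. (1947): "The Design of Experiments," *Proceedings of the 34th Indian Science Congress*.

Horvitz, D. G. and D. J. Thompson (1952): "A Generalization of Sampling Without Replacement from a Finite Universe," *Journal of the American Statistical Association*, 47, 663–685.

Huang, X., T. Lamadon, M. Mogstad, A. M. Shaikh, and D. Wilhelm (2026): "Do Firm Effects Add Up?" arXiv:2611.35915.

Hull, P. (2018): "Estimating Treatment Effects in Mover Designs," arXiv:1804.06721.

Kline, P. (2024): "Firm Wage Effects," in *Handbook of Labor Economics*, vol. 5, Elsevier.

Kwon, S. and M. Pecenco (2026): "AKM When Mobility May Be Endogenous," arXiv:2612.39980.

Robins, J. M. (1994): "Correcting for Non-Compliance in Randomized Trials Using Structural Nested Mean Models," *Communications in Statistics: Theory and Methods*, 23, 2379–2412.

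Shahn, Z., O. Dukes, M. G. Shamsunder, D. Richardson, E. Tchetgen Tchetgen, and J. Robins (2026): "Structural Nested Mean Models Under Parallel Trends Assumptions," arXiv:2204.10291, version of July 2026.

## Appendix

### Proof of Lemma A

On cell $(a,b)$,

$$
\Delta Y=(Y_1^{a\to a}-Y_0^a)+(Y_1^b-Y_1^a)=(Y_1^{a\to b}-Y_0^b)+(Y_0^b-Y_0^a). \tag{6}
$$

Apply $E_{ab}$. The leading term of the first sum has mean $\lambda_a$ by CPT. That of the second has mean $\lambda_b$ by COI and CPT. This is (1). Finally, $E_{ab}[Y_t^b-Y_t^a]=\theta_t(b)-\theta_t(a)$, by CEH if $a\neq b$ and trivially if $a=b$. This gives (2). $\square$

### Proof of Proposition 1

Let $D=J_1-J_0$ and $e=E[D]\in[-1,1]$. The numbers $u=p_{01}(1-e)$ and $v=p_{10}(1+e)$ are nonnegative, and $\mathrm{Var}(D)=E[(D-e)D]=u+v$.

Let $q$ be the share of stayers who are at treatment 0, or any number in $[0,1]$ if there are no stayers. By (1), any stayers have mean growth $\bar\lambda=q\lambda_0+(1-q)\lambda_1$. They therefore drop out of

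$$
\mathrm{Cov}(D,\Delta Y)=E[(D-e)(\Delta Y-\bar\lambda)]=u(\mu_{01}-\bar\lambda)+v(\bar\lambda-\mu_{10}).
$$

Again by (1), $\mu_{01}=\lambda_0+A_1=\lambda_1+A_0$ and $\mu_{10}=\lambda_0-B_0=\lambda_1-B_1$. Hence

$$
\beta_1=\frac{u\,[qA_1+(1-q)A_0]+v\,[qB_0+(1-q)B_1]}{u+v}.
$$

Without stayers, $u=v=2p_{01}p_{10}$, and $q=1$ and $q=0$ give the two stated expressions. $\square$

### Proof of Proposition 2

Give everyone the potential outcomes $Y_0^k=-\mathbf 1[k=1]$ and $Y_1^{h\to k}=\mathbf 1[k=1]$. These are nonrandom and do not depend on $h$, so the assumptions hold and the individual effects are as claimed. Put positive probability on exactly the cells $(0,0),(0,1),(1,2),\dots,(J-2,J-1)$. Growth is 1 in cells $(0,1)$ and $(1,2)$, and 0 in the others. Regression (3) fits these values exactly and uniquely, with $\alpha=0$, $\beta_1=1$, and $\beta_k=2$ for $k\geq2$. $\square$

### Proof of Proposition 3

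Since $E[\Delta Y H_{ab}\mid X]=\mu_{ab}$, the mean of $\Delta Y\rho_t^{c,d}$ given $X$ is $\pi(\mu_{cd}-\mu_{cc})$ for $t=1$ and $\pi(\mu_{cc}-\mu_{dc})$ for $t=0$. In each case the two cells share the intercept $\lambda_c$ in (2), so

$$
E[\Delta Y\rho_t^{c,d}\mid X]=\pi\,[\theta_t(d)-\theta_t(c)].
$$

Swapping $c$ and $d$ only changes the sign, so link $m$ of (4) contributes $\pi[\theta_t(c_m)-\theta_t(c_{m-1})]$ whatever $w_m$ is. The contributions add up to

$$
\pi\,\theta_t(j)=E[\mathbf 1_M(Y_t^j-Y_t^0)\mid X]/P(M),
$$

whose mean is $MATE_{jt}$. $\square$

### Proof of the Corollary

Using (1) in place of (2) gives

$$
E[\Delta Y\rho_t^{c,d}\mid X]=\pi\,E[Y_t^d-Y_t^c\mid J_{1-t}=c,\ J_t=d,\ X].
$$

The coefficients $w_1$ and $1-w_1$ are the shares of the two mover cells given $M$ and $X$. The integrand of (4) thus again has conditional mean $\pi\theta_t(1)$. $\square$

### Proof of Proposition 4

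Let $\bar\theta=\frac12(\theta_0+\theta_1)$. Averaging (2) over $t$ gives $\mu_{ab}=\frac12(\lambda_a+\lambda_b)+\bar\theta(b)-\bar\theta(a)$. The first term is symmetric in $a$ and $b$, so

$$
E[\Delta Y\kappa^{c,d}\mid X]=\tfrac{\pi}{2}(\mu_{cd}-\mu_{dc})=\pi\,[\bar\theta(d)-\bar\theta(c)].
$$

Summing along the chain gives $\pi\bar\theta(j)$, whose mean is the left side of (5). $\square$

### Proof of Proposition 5

(a) Take no covariates and make the nine cells equally likely. Let $U\in\{-1,0,1\}$ be congruent to $J_1-J_0$ modulo 3. Set $Y_0^k=0$ and $Y_1^{h\to k}=U$ for all $h$ and $k$. All treatment effects vanish, so CEH and COI hold and every MATE is zero. PPT holds because $U$ has mean zero among stayers at $k$, movers into $k$, and movers out of $k$.

However, $\mu_{01}=1$, $\mu_{10}=-1$, and $\mu_{00}=\mu_{11}=0$. For the chain $(0,1)$, the right sides of (4) and (5) therefore equal 1, for both $t$ and every $w_1$.

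(b) Let $Q_{ab}=P(J_t=b\mid J_{1-t}=a,M,X)$. Average the first sum in (6), or the second if $t=0$, over all movers with $J_{1-t}=a$. By PPT, together with COI if $t=0$, the leading term has mean $\mu_{aa}$. Applying CEH to the other term gives, for every $a$,

$$
E[\Delta Y\mid J_{1-t}=a,M,X]-\mu_{aa}=(-1)^{1-t}\Big(\sum_b Q_{ab}\,\theta_t(b)-\theta_t(a)\Big).
$$

The left side and $Q$ are identified, so it suffices to show that this system has only one solution with $\theta_t(0)=0$. The difference $h$ of two solutions satisfies $h=Qh$. If $a$ maximizes $h$, then so does every $b$ with $Q_{ab}>0$. The reachability condition makes $Q$ irreducible, so $h$ is constant, and $h(0)=0$ makes it zero. Thus $\theta_t$ is identified, and with it $MATE_{jt}=E[\pi\theta_t(j)]$. $\square$
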